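# A Short Proof of the One-Shot Error Bound for Inverse Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse reinforcement learning (IRL) asks what an agent's actions reveal about its rewards. For stochastic linear bandits, Guha et al. [2024] estimate the reward parameter from one run of Phased Elimination with relative error $\mathcal O(T^{-\frac{\omega-1}{2\omega}})$, where $T$ is the horizon and $\omega$ describes the action set. Their analysis bounds the condition number of a design matrix. We replace it with one linear identity and the fact that numbers summing to zero cannot all be positive or all be negative. The proof has explicit constants, removes the dependence on the norms of the arms, and weakens the density requirement by a factor of the dimension. We retain two geometric conventions that the original proof uses but its statement omits, and we show that the statement is false without them.

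## 1 INTRODUCTION

Optimal behavior generally does not determine the reward that produced it [Ng and Russell, 2000]. An agent that is still learning reveals more, because the time at which it abandons an action indicates how poor that action is. Guo et al. [2022] used this to estimate the rewards of a multi-armed bandit from a single demonstration.

Guha et al. [2024] treated linear bandits in $\mathbb R^d$. Their estimator picks $d$ arms from the last phase of Phased Elimination, assigns them a common reward, and solves a least-squares problem. Their main result, Theorem 4.1, states that with probability at least $1-|\mathcal A|L\delta$,

$$
\frac{\|\hat\theta-\theta^*\|}{\|\theta^*\|}
=\mathcal O\left(\frac{\chi_2\,d^{\frac{2\omega-1}{2\omega}}J^{\frac{\omega-1}{\omega}}}{\chi_1\,T^{\frac{\omega-1}{2\omega}}}\right). \tag{1}
$$

Here $\mathcal A$ is the action set, $L$ is the number of phases, $J=\log(|\mathcal A|L(L+1)/\delta)$, and $\chi_1,\chi_2$ are the smallest and largest norms of an arm.

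The difficulty is to pass from accurate rewards on $d$ possibly almost parallel arms to an accurate parameter. The original proof decomposes the design matrix, applies Weyl's inequality and singular value bounds for products, computes a Gram matrix by trigonometry, and finds its spectrum.

We avoid these steps by writing the error as **a multiple of $\theta^*$ plus a vector orthogonal to the optimal arm**. In these coordinates, the coefficient of $\theta^*$ lies between two relative reward errors. The other component then follows by subtraction.

**Contributions**

- We prove (1), for the same estimator, from a short geometric inequality (Lemma 4.1). We use no lemma of Guha et al. The only outside facts are the sub-Gaussian tail bound and the existence of the design used by the demonstrator.
- Our Theorem 4.1 has no factor $\chi_2/\chi_1$ and has failure probability $2\delta$. It allows the selected arms to make different angles with the optimal arm, whereas the original Gram matrix calculation treats these angles as equal.
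- We show that the printed statement needs its implicit conventions (Proposition 4.1), and we give variants that relax them (Proposition 4.2).

**Outline of paper** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the results, and Section 5 concludes. Appendices A and B contain the entire proof of the main theorem. Appendix C concerns only the conventions.

## 2 RELATED WORK

We discuss the forward problem first and the inverse problem second.

### 2.1 STOCHASTIC LINEAR BANDITS

Phased Elimination, as presented by Lattimore and Szepesvári [2020, Chapter 22], is built on the optimal designs of Kiefer and Wolfowitz [1960]. Appendix A is the standard analysis of this algorithm. We include it for completeness and claim no novelty for it.

### 2.2 INVERSE REINFORCEMENT LEARNING

Reading gaps from elimination times is the idea of Guo et al. [2022]. The estimator studied here, including its simplex and its common reward estimate, is due to Guha et al. [2024], and we know of no other proof of their bound. Later work considers different demonstrators or targets. Petriconi et al. [2026] recover the internal gap estimates of a randomized learner, and Abdel Sadek et al. [2026] study general no-regret and Boltzmann learners.

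The two simplex properties that we use are classical. The sign property belongs to the theory of positive spanning sets [Davis, 1954]. Bounding a vector by its inner products with a regular simplex is also how one analyzes simplex gradients in derivative-free optimization [Coope and Tappenden, 2017, Lemma 4 and Theorem 4]. Our contribution is to combine these properties with the decomposition along $\theta^*$.

## 3 PROBLEM FORMULATION

### 3.1 PRELIMINARIES ON STOCHASTIC BANDITS

Let $d\ge2$, and let $\mathcal A\subset\mathbb R^d$ be a finite set of at least two arms. All norms are Euclidean. Playing $a_t$ returns $x_t=\langle a_t,\theta^*\rangle+\eta_t$, where $\eta_t$ is zero-mean and 1-sub-Gaussian given the past. Let $a^*$ be an optimal arm, and write

$$
\mu^*=\langle a^*,\theta^*\rangle,\qquad \Delta(a)=\mu^*-\langle a,\theta^*\rangle .
$$

We assume $\mu^*\ne0$. The original proof treats $\mu^*$ as a positive constant.

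### 3.2 THE FORWARD ALGORITHM: PHASED ELIMINATION

Every finite set $\mathcal B\subset\mathbb R^d$ has a *G-optimal design*. This is a probability distribution $\pi$ on $\mathcal B$ such that $V(\pi)=\sum_b\pi(b)bb^\top$ is invertible on the span of $\mathcal B$ and

$$
b^\top V(\pi)^{-1}b\le d\qquad\text{for all } b\in\mathcal B .
$$

It can be chosen with at most $d(d+1)/2$ support points [Lattimore and Szepesvári, 2020, Theorem 21.1]. As in the original analysis, the demonstrator uses such a design. Inverses are taken on the span of the active arms.

Fix $\delta,\iota\in(0,1)$, and put $\epsilon_\ell=2^{-\ell}$, $\nu_\ell=\iota\epsilon_\ell$ and $J_\ell=\log(|\mathcal A|\ell(\ell+1)/\delta)$. Note that $J_\ell>1$.

> **Algorithm 1: Phased Elimination**
>
> Set $\mathcal A_1=\mathcal A$. Run phases $\ell=1,2,\dots$ until the horizon $T$ is reached.
>
> 1. Compute a G-optimal design $\pi_\ell$ on $\mathcal A_\ell$.
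> 2. Play each $a\in\mathcal A_\ell$ exactly $\lceil 2dJ_\ell\pi_\ell(a)/\nu_\ell^2\rceil$ times.
> 3. Summing over this phase, set $V_\ell=\sum_t a_ta_t^\top$ and $\theta_\ell=V_\ell^{-1}\sum_t a_tx_t$.
> 4. Set $\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:\max_{b\in\mathcal A_\ell}\langle b-a,\theta_\ell\rangle\le2\epsilon_\ell\}$.

Let $L$ be the last phase, and abbreviate $\epsilon=\epsilon_L$ and $J=J_L$. Conditions involving $L$ refer to its realized value.

### 3.3 THE INVERSE LINEAR BANDIT PROBLEM

The inverse learner knows $a^*$, $\mu^*$ and the demonstrator's parameters. It sees the actions and active sets of one run, but none of the rewards. Its loss is $\|\hat\theta-\theta^*\|/\|\theta^*\|$.

## 4 METHODOLOGY AND MAIN RESULT

### 4.1 CONSTRUCTION OF THE ACTION SUBSET

Let $s_1,\dots,s_d$ be the unit vertices of a regular simplex centered at the origin in the hyperplane $(a^*)^\perp$. For every $w\perp a^*$,

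$$
\sum_{i=1}^d\langle s_i,w\rangle=0,\qquad \|w\|\le\sqrt d\,\max_i|\langle s_i,w\rangle|. \tag{2}
$$

To see this, identify the hyperplane isometrically with the zero-sum vectors in $\mathbb R^d$ so that $s_i=\sqrt{d/(d-1)}\,(e_i-\mathbf 1/d)$. Then $\langle s_i,w\rangle=\sqrt{d/(d-1)}\,w_i$.

Fix $\omega>1$ and $\gamma\ge0$, and set $\beta=(3(1-\iota)\epsilon)^{1/\omega}$. Call an arm $a$ *$i$-admissible* if its orthogonal projection $p$ onto $\operatorname{span}(a^*,s_i)$ is nonzero and satisfies

$$
\angle(p,a^*)\ge\beta,\qquad \|a-p\|\le\gamma,\qquad \langle p,s_i\rangle\ge0 .
$$

We call the last inequality the *side condition*.

**Assumption 4.1.** *We have $\gamma\le\epsilon/\|\theta^*\|$, and for each $i\in[d]$ some $i$-admissible arm has gap at most $4(1-\iota)\epsilon$.*

Guha et al. require the stronger bound $\gamma\le\epsilon/(d\|\theta^*\|)$. They also bound the gaps from below, which we do not need.

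> **Algorithm 2: Inverse Estimator**
>
> 1. For each $i\in[d]$, choose any $i$-admissible arm $a^i\in\mathcal A_L$.
> 2. Set $\hat r=\mu^*-2(1+\iota)\epsilon$.
> 3. Return $\hat\theta\in\arg\min_\theta\sum_{i=1}^d(\langle a^i,\theta\rangle-\hat r)^2$.

The original estimator chooses among the arms eliminated in phase $L$. These belong to $\mathcal A_L$, so a guarantee for every choice in Step 1 covers it.

The following lemma replaces the condition number analysis. It converts relative errors in rewards directly into a relative error in the parameter.

**Lemma 4.1.** *Let $0<\beta\le1$, and let $\theta$ satisfy $\langle a^*,\theta\rangle>0$. For $i\in[d]$, let $p_i=c_ia^*+h_is_i$ satisfy $h_i\ge0$, $\angle(p_i,a^*)\ge\beta$ and $\langle p_i,\theta\rangle>0$. Then, for every $v\in\mathbb R^d$,*

$$
\frac{\|v\|}{\|\theta\|}\le\frac{4\sqrt d}{\beta}\,\max_i\frac{|\langle p_i,v\rangle|}{\langle p_i,\theta\rangle}.
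$$

The proof is in Appendix B.1.

### 4.2 ESTIMATING THE REWARDS OF THE SELECTED ACTIONS

Each active set lies between two sublevel sets of the gap.

**Lemma 4.2.** *With probability at least $1-2\delta$, every phase $\ell$ satisfies*

$$
\{a\in\mathcal A:\Delta(a)\le2(1-\iota)\epsilon_\ell\}\subseteq\mathcal A_{\ell+1}\subseteq\{a\in\mathcal A:\Delta(a)\le2(1+\iota)\epsilon_\ell\}.
$$

The proof is in Appendix A. Taking $\ell=L-1$ places the mean rewards of all arms of $\mathcal A_L$ in $[\mu^*-4(1+\iota)\epsilon,\mu^*]$, an interval with midpoint $\hat r$.

### 4.3 MAIN RESULT: ESTIMATION ERROR BOUND

**Theorem 4.1.** *Define*

$$
R=\frac{192}{\iota(1-\iota)|\mu^*|}\cdot\frac{d^{\frac{2\omega-1}{2\omega}}J^{\frac{\omega-1}{2\omega}}}{T^{\frac{\omega-1}{2\omega}}}.
$$

*The following holds with probability at least $1-2\delta$. Suppose that Assumption 4.1 is satisfied, and that the horizon is long enough that $L\ge2$, $T\ge2d^2\log_2d$ and $R\le1$. Then Algorithm 2 can choose its arms, every choice determines a unique $\hat\theta$, and*

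$$
\frac{\|\hat\theta-\theta^*\|}{\|\theta^*\|}\le R .
$$

The proof is in Appendix B.2. The theorem implies (1), because $\chi_2\ge\chi_1$, $J\ge1$ and $2\delta\le|\mathcal A|L\delta$. The constant hidden in (1) also depends on $\iota$ and $\mu^*$ [Guha et al., 2024, Appendix B.2].

The horizon conditions make the large-$T$ regime of (1) explicit. The original proof needs such a regime too, since it divides by quantities such as $\mu^*-8\epsilon$. The condition $R\le1$ excludes only the range in which the estimate $0$ already meets the bound.

### 4.4 DISCUSSION OF THE ASSUMPTIONS

We now record how our formulation relates to the printed one.

**Misprints.** Guha et al. write $\mathcal A_L\setminus\mathcal A_{L-1}$ for the arms eliminated in phase $L$. We read this as $\mathcal A_L\setminus\mathcal A_{L+1}$. Part 3 of their Assumption 4.1 compares a gap with two rewards. Following their Lemma 4.1, we read it as

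$$
2(1-\iota)\epsilon\le\Delta(a^i)\le4(1-\iota)\epsilon. \tag{3}
$$

**Geometric conventions.** Their Section 4.1 neither aligns the simplex with $a^*$ nor states the side condition. However, the proof of their Lemma 4.2 takes the normalized projections of the selected arms to form a regular simplex around the direction of $a^*$. The components of these projections orthogonal to $a^*$, once normalized, are then vectors $s_i$ as above, and the side condition holds. We therefore cover every configuration treated by that proof.

**Availability of arms.** Condition (3) does not force an arm to be eliminated in phase $L$, which is why Step 1 allows all of $\mathcal A_L$. On the event of Lemma 4.2, the eliminated arms alone suffice if the gaps in Assumption 4.1 exceed $2(1+\iota)\epsilon$.

These clarifications cannot simply be omitted.

**Proposition 4.1.** *Even with (3), $\gamma=0$ and no noise:*

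1. *bound (1) can fail if the side condition is dropped;*
2. *bound (1) can fail if the simplex is only required to have no vertex parallel to $a^*$;*
3. *phase $L$ can eliminate no arm.*

Each geometric convention can nevertheless be relaxed at a small cost.

**Proposition 4.2.** *Theorem 4.1 has the following variants.*

1. *Drop the side condition, set $a^0=a^*$, and return any $\hat\theta$ with $|\langle a^i,\hat\theta\rangle-\hat r|\le2(1+\iota)\epsilon$ for $0\le i\le d$. Such a vector exists, and its relative error is at most $2R$.*
2. *Use any regular simplex with $d$ unit vertices, centered at the origin, whose span makes an angle $\phi>0$ with $a^*$. Read the side condition as saying that $p$ has a nonnegative coefficient on $s_i$. Then the theorem holds with $R/\sin\phi$ in place of $R$.*

Both propositions are proved in Appendix C.

## 5 DISCUSSION

The guarantee rests on two facts: arms that reach the last phase have almost equal rewards, and arms surrounding $a^*$ determine a linear function stably. Decomposing along $\theta^*$ proves the second fact without analyzing a matrix. It also explains why the norms of the arms disappear, since Lemma 4.1 is unchanged when any $p_i$ is multiplied by a positive number.

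The limitations of the original setting remain. The demonstrator must run Phased Elimination. Moreover, a fixed finite action set with a unique optimum cannot satisfy Assumption 4.1 for arbitrarily large $L$. The limit $T\to\infty$ must therefore be taken along increasingly fine action sets, which our explicit constants permit.

## A PHASED ELIMINATION PROOFS

*Proof of Lemma 4.2.* Condition on the history before phase $\ell$, which fixes the arms played in that phase. For $a\in\mathcal A_\ell$,

$$
\langle a,\theta_\ell-\theta^*\rangle=\sum_t(a^\top V_\ell^{-1}a_t)\,\eta_t .
$$

The squared coefficients sum to $a^\top V_\ell^{-1}a$. This is at most $\nu_\ell^2/(2J_\ell)$, because $V_\ell\succeq(2dJ_\ell/\nu_\ell^2)V(\pi_\ell)$. By the sub-Gaussian tail bound, $|\langle a,\theta_\ell-\theta^*\rangle|>\nu_\ell$ has probability at most

$$
2e^{-J_\ell}=\frac{2\delta}{|\mathcal A|\ell(\ell+1)}.
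$$

Summing over arms and phases gives at most $2\delta$. Suppose that none of these deviations occurs.

If $a^*\in\mathcal A_\ell$, then the statistic $\max_{b\in\mathcal A_\ell}\langle b-a,\theta_\ell\rangle$ is within $2\iota\epsilon_\ell$ of $\Delta(a)$ for every active $a$. An active arm is thus kept if $\Delta(a)\le2(1-\iota)\epsilon_\ell$, and removed if $\Delta(a)>2(1+\iota)\epsilon_\ell$. In particular, $a^*$ is kept. Since $\epsilon_\ell$ decreases, both inclusions follow by induction on $\ell$. $\square$

**Lemma A.1.** *If $T\ge2d^2\log_2d$, then $\epsilon\le(3/\iota)\sqrt{dJ/T}$.*

*Proof.* Including rounding, phase $\ell$ lasts at most $2dJ4^\ell/\iota^2+d^2$ rounds. Hence

$$
T\le\tfrac83\,dJ4^L/\iota^2+Ld^2 .
$$

If $2^L\le d$, then $Ld^2\le d^2\log_2d\le T/2$. Otherwise $L$ and $d$ are both at most $2^L$, so $Ld^2\le d4^L\le dJ4^L/\iota^2$. In either case $T\le9dJ4^L/\iota^2$, which is the claim. $\square$

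## B INVERSE ESTIMATOR PROPERTIES

### B.1 PROOF OF LEMMA 4.1

Rescale $\theta$ and then each $p_i$ by positive factors so that $\|\theta\|=1$ and $\langle p_i,\theta\rangle=1$. In particular, $\|p_i\|\ge1$. Put $m=\max_i|\langle p_i,v\rangle|$.

If $c_i\ge0$, then $\angle(p_i,a^*)\in[\beta,\pi/2]$, so $h_i\ge\|p_i\|\sin\beta\ge\sin\beta$. If $c_i<0$, then $1=\langle p_i,\theta\rangle\le h_i\langle s_i,\theta\rangle\le h_i$. Since $\beta\le1$, both cases give $h_i\ge2\beta/3$.

Write $v=\lambda\theta+w$ with $\lambda=\langle a^*,v\rangle/\langle a^*,\theta\rangle$, so that $w\perp a^*$. Then

$$
\langle p_i,v\rangle=\lambda+h_i\langle s_i,w\rangle. \tag{4}
$$

The numbers $\langle s_i,w\rangle$ sum to zero, so one is nonnegative and one is nonpositive. By (4), $\lambda$ lies between two of the numbers $\langle p_i,v\rangle$, and hence $|\lambda|\le m$. Using (4) again gives $|\langle s_i,w\rangle|\le2m/h_i\le3m/\beta$. By (2),

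$$
\|v\|\le|\lambda|+\|w\|\le m+\frac{3\sqrt d\,m}{\beta}\le\frac{4\sqrt d\,m}{\beta}. \qquad\square
$$

### B.2 PROOF OF THEOREM 4.1

Work on the event of Lemma 4.2, and apply that lemma with $\ell=L-1$. The arms in Assumption 4.1 belong to $\mathcal A_L$, so Step 1 is possible. Every choice satisfies $0\le\Delta(a^i)\le4(1+\iota)\epsilon$.

Put $K=8\sqrt d/(\beta|\mu^*|)$. The definition of $\beta$ and Lemma A.1 give

$$
8K\epsilon\le\frac{64\sqrt d}{(1-\iota)|\mu^*|}\,\epsilon^{\frac{\omega-1}{\omega}}\le R\le1. \tag{5}
$$

Since $L\ge2$, we have $\beta\le1$. Thus (5) also gives $\epsilon\le|\mu^*|/64$.

Let $p_i$ be the projection of $a^i$ onto $\operatorname{span}(a^*,s_i)$. Then

$$
|\langle p_i,\theta^*\rangle-\mu^*|\le\Delta(a^i)+\gamma\|\theta^*\|\le9\epsilon\le|\mu^*|/2 .
$$

Lemma 4.1 therefore applies to $\theta=\operatorname{sign}(\mu^*)\,\theta^*$, with $\langle p_i,\theta\rangle\ge|\mu^*|/2$. Because $\|a^i-p_i\|\le\epsilon/\|\theta^*\|$, every $v$ satisfies

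$$
\frac{\|v\|}{\|\theta^*\|}\le K\max_i|\langle p_i,v\rangle|\le K\max_i|\langle a^i,v\rangle|+K\epsilon\,\frac{\|v\|}{\|\theta^*\|}.
$$

As $K\epsilon\le1/8$, we may absorb the last term:

$$
\frac{\|v\|}{\|\theta^*\|}\le2K\max_i|\langle a^i,v\rangle|. \tag{6}
$$

In particular, no nonzero vector is orthogonal to all of $a^1,\dots,a^d$, so these arms form a basis. The least-squares solution is then unique and satisfies $\langle a^i,\hat\theta\rangle=\hat r$ for all $i$. Consequently,

$$
|\langle a^i,\hat\theta-\theta^*\rangle|=|\Delta(a^i)-2(1+\iota)\epsilon|\le4\epsilon .
$$

Taking $v=\hat\theta-\theta^*$ in (6) bounds the relative error by $8K\epsilon\le R$. $\square$

## C PROOFS CONCERNING THE ASSUMPTIONS

### C.1 PROOF OF PROPOSITION 4.1

Take zero noise, $\iota=1/10$, $\omega=2$, $\gamma=0$ and fixed $\delta$. Let $L$ be large, put $\epsilon=2^{-L}$, and choose $T$ inside phase $L$. Without noise, phase $L$ eliminates exactly the arms with gap in $(2\epsilon,4\epsilon]$, while (3) allows gaps in $[1.8\epsilon,3.6\epsilon]$.

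In each example below, $\mu^*=1$, $\chi_2/\chi_1\le\sqrt2$, $T\ge4^{L-1}$ and $J=\mathcal O(\log L)$. The right side of (1) therefore tends to zero as $L\to\infty$. The suboptimal arms make angles of at least $\pi/4>\beta$ with $a^*$.

*Part 1.* Let $d=2$, $\theta^*=a^*=(1,0)$, and

$$
\mathcal A=\{a^*,\ (1-3\epsilon,1),\ (1-2.5\epsilon,1)\}.
$$

For both indices $i$, the two suboptimal arms meet every requirement other than the side condition. Selecting both gives $\hat\theta=(0,\hat r)$, with relative error at least $1$. Selecting one twice leaves a line of minimizers. The minimum-norm one is parallel to that arm and has relative error at least $1/\sqrt2$.

*Part 2.* Let $d=3$ and $a^*=(1,0,0)$. Place the simplex in the plane of the first two coordinates, with no vertex parallel to $a^*$. Take

$$
\mathcal A=\{a^*,\ (1-3\epsilon,1,0),\ (1-3\epsilon,-1,0),\ (0,0,1)\},\qquad \theta^*=(1,0,\pm\tfrac12).
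$$

Each half-plane $\{ca^*+hs_i:h\ge0\}$ contains an arm of gap $3\epsilon$. Both signs give the same selected arms and the same least-squares problem. The two parameters are at distance $1$, so any output has relative error at least $1/\sqrt5$ for one of them.

*Part 3.* Let $d=2$, $\theta^*=a^*=(1,0)$, and

$$
\mathcal A=\{a^*,\ (1-1.9\epsilon,1),\ (1-1.9\epsilon,-1)\}.
$$

The suboptimal arms are admissible for the two respective indices and satisfy (3), but both survive phase $L$. $\square$

### C.2 PROOF OF PROPOSITION 4.2

*Part 1.* Without the side condition, the argument in Appendix B.1 still gives $|h_i|\ge2\beta/3$. The signs were used only to prove $|\lambda|\le m$. This follows from the definition of $\lambda$ once $p_0=a^*$ is included in the maximum in Lemma 4.1. Hence (6) holds with the maximum over $0\le i\le d$.

By Lemma 4.2, $\theta^*$ satisfies the stated constraints. Any solution therefore has $|\langle a^i,\hat\theta-\theta^*\rangle|\le8\epsilon$ for all $i$, and its relative error is at most $16K\epsilon\le2R$.

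*Part 2.* Let $H$ be the span of the simplex, and let $t_i$ be the component of $s_i$ orthogonal to $a^*$. Write $p_i=c_ia^*+h_it_i$ with $h_i\ge0$. Since $\|t_i\|\le1$, the lower bound on $h_i$ in Appendix B.1 still holds.

For $w\perp a^*$, we have $\langle t_i,w\rangle=\langle s_i,w\rangle$. The component of $w$ normal to $H$ has norm at most $\|w\|\cos\phi$, so its projection onto $H$ has norm at least $\|w\|\sin\phi$. Thus (2) holds for the $t_i$ with $\sqrt d/\sin\phi$ in place of $\sqrt d$. Appendix B now applies with $K/\sin\phi$ in place of $K$. $\square$
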